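\documentclass[a4paper,11pt]{article}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
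\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\cond}{\mathrm{Cond}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\greedy}{\textsc{Greedy}}

\title{\textbf{The Optimal Approximation Ratio for Feature Selection with $p$-System Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider feature selection under a $p$-system constraint, a model that covers several fairness criteria. For an objective with restricted strong concavity $m$ and restricted smoothness $M$, Quinzan et al.\ give a parallel algorithm with approximation ratio of order $m^3/(pM^3)$, and a folklore rule gives $m/(pM)$. We determine the best possible ratio up to an absolute constant. Let $L\le M$ be the smoothness along single coordinates. For $p\ge2$ and $L\ge 2m$, the answer is
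\[
\Theta\left(\frac{m}{pL\log^2(2+M/(pL))}\right).
\]
Thus $M$ enters only through a logarithm. Our algorithm attains this ratio with polynomially many queries, and a better order requires exponentially many. When limited to $O(\log n)$ rounds of gradient queries, the algorithm has ratio $\Omega(m/(M+pL))$. The lower bound also shows that weakly submodular maximization has no constant-factor approximation over $2$-systems, in contrast with matroids.
\end{abstract}

\section{Introduction}
We consider the task of choosing features for a model when only some sets of features are allowed. Let $l\colon\R^n\to\R$ measure the quality of a parameter vector, and let $\bb^{(\sS)}$ be its maximizer among the vectors supported on $\sS\subseteq[n]$. The value of $\sS$ is
\begin{equation}\label{eq:f}
f(\sS):=l(\bb^{(\sS)})-l(\zero).
\end{equation}
Given a family $\I$ of allowed sets, the goal is to find a member whose value is close to
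\begin{equation}\label{eq:problem}
\opt:=\max_{\sS\in\I}f(\sS).
\end{equation}
Guarantees are usually stated in terms of the restricted strong concavity $m$ and the restricted smoothness $M$ of $l$. For a cardinality constraint, greedy methods were analyzed by \citet{DK} and \citet{EKDN}, and a parallel method by \citet{QS}. For matroids, there are guarantees for randomized greedy and local search \citep{CFK,Fujii,TW}. \citet{Fujii} also treats intersections of $p$ matroids and $p$-exchange systems. Several of these results need smoothness only along one or a few coordinates. They rely on exchange properties of the constraint.

\citet{Quinzan} study general $p$-systems, which have no such exchange properties and which can encode fairness requirements. Their main theorem states the ratio
\begin{equation}\label{eq:old}
\frac1{1+p}\left(1-\exp\left\{-(1-\varepsilon)^2\frac{m^3}{M^3}\right\}\right).
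\end{equation}
It uses $O(\varepsilon^{-2}\log n)$ rounds of gradient queries and $O(\varepsilon^{-2}\sqrt r\log n)$ rounds of feasibility queries, where $r$ is the rank of $\I$. The best earlier ratio that we know for general $p$-systems is $m/(pM)$. It comes from running the greedy algorithm of \citet{Jenkyns} and \citet{KH} on the squared entries of $\nabla l(\zero)$. We regard this \emph{oblivious rule} as folklore; \citet{EKDN} and \citet{Fujii} analyze close variants.

Both ratios decay polynomially in $M$, and $M$ is large when features are correlated. Take least squares with unit-norm features whose pairwise inner products are $1/2$. Then $m=1/2$ and the smoothness along a single coordinate is $L=1$, but $M$ is about $r$. This leads to our question: \emph{How much does correlation between features have to cost under a $p$-system constraint?}

\paragraph{Our Contribution.} We answer this question up to an absolute constant. No further assumption on $l$ is needed, since $M$-smoothness implies coordinate smoothness with some $L\le M$.

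\begin{theorem}[informal]\label{thm:informal}
A randomized algorithm with polynomially many oracle calls finds $\sS^*\in\I$ with
\[
\frac{\E[f(\sS^*)]}{\opt}=\Omega\left(\frac{m}{pL\log^2(2+M/(pL))}\right).
\]
For all $p\ge2$ and $2m\le L\le M$, no algorithm with subexponentially many calls improves this by more than an absolute constant factor. With $O(\log n)$ rounds of gradient queries and $O(\sqrt{r/p}\log n)$ rounds of feasibility queries, the algorithm has ratio $\Omega(m/(M+pL))$.
\end{theorem}

The table compares the results, omitting absolute constants and taking $\varepsilon$ constant. In the last row, $T=2+\min\{M/L,r\}/p$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & ratio & gradient rounds & feasibility rounds\\
\hline
\citet{Quinzan} & $m^3/(pM^3)$ & $\log n$ & $\sqrt r\log n$\\
oblivious rule & $m/(pM)$ & $1$ & $\sqrt r\log n$\\
this paper & $m/(M+pL)$ & $\log n$ & $\sqrt{r/p}\log n$\\
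this paper (optimal ratio) & $m/(pL\log^2T)$ & $T\log n$ & $T\sqrt{r/p}\log n$\\
\hline
\end{tabular}
\end{center}
The third row stays within the round budget of \citet{Quinzan}, and gains a factor of order $\min\{p,M/L\}$ over the oblivious rule. In the least squares example, the first two rows give $1/(pr^3)$ and $1/(pr)$, while the last gives $\Omega(1/(p\log^2r))$.

\paragraph{Technical Overview.} The algorithm draws random priorities for the features, selects a feasible set greedily, and fits the model on it. It then raises the weight of features with a large gradient, lowers the weight of features that were blocked early, and repeats. The analysis has two parts. First, gradients at feasible sets of small value form a class of low complexity, controlled by $L$. Such a gradient vanishes on the selected sample, so it is small on average over the features that were not blocked. Second, all these gradients are large on one fixed weighting of the optimal set. The weights therefore move towards that weighting until a good set is found.

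The two logarithms have different origins. One counts the scales at which the constraint may block features. The other is the logarithm in the size of an $\varepsilon$-net. Our hard instance makes both losses occur together.

Several ingredients are borrowed. Reweighting a sample until it works goes back to \citet{Clarkson} and \citet{BG}, and our update is the Prod rule of \citet{CMS}. The priorities are modeled on priority sampling \citep{DLT}. The greedy step is parallelized as in \citet{KUW}. The complexity bound combines double sampling \citep{VC} with perceptron-type covers \citep{Zhang}. The hard instance uses random hypergraphs in the manner of \citet{KPW}, martingale smoothing in the manner of \citet{Pisier}, and a theorem of \citet{Alon}.

\section{Preliminaries}
\emph{Notation.} We write $\be_s$ for the $s$-th unit vector and $\|\cdot\|$ for the Euclidean norm. For a vector $\bx$ and a set $\sU$, the vector $\bx_\sU$ agrees with $\bx$ on $\sU$ and is zero elsewhere, and $\bx(\sU):=\sum_{s\in\sU}x_s$. A vector is $k$-sparse if it has at most $k$ nonzero entries. We put $\bg:=\nabla l(\zero)$ and $\cond(\sS):=\{s\notin\sS\colon \sS\cup\{s\}\in\I\}$.

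\subsection{Problem Formulation}
\begin{definition}[$p$-systems, \citealp{Jenkyns}]
Let $\I\subseteq2^{[n]}$ be nonempty and closed under taking subsets. A \emph{base} of $\sU\subseteq[n]$ is an inclusion-maximal subset of $\sU$ that lies in $\I$. The family $\I$ is a $p$-system if the sizes of any two bases of the same set are within a factor $p$. Its \emph{rank} $r$ is the largest size of a member.
\end{definition}

Let $\Omega_{2r}$ be the set of pairs $(\bx,\bv)$ such that $\bx$, $\bv$ and $\bv-\bx$ are $2r$-sparse.

\begin{definition}\label{def:param}
Let $0<m\le L\le M$. A differentiable function $l$ has \emph{parameters $(m,L,M)$} if, for all $(\bx,\bv)\in\Omega_{2r}$,
\[
-\frac m2\|\bv-\bx\|^2\ \ge\ l(\bv)-l(\bx)-\ip{\nabla l(\bx)}{\bv-\bx}\ \ge\ -\frac M2\|\bv-\bx\|^2,
\]
and the second inequality holds with $L$ in place of $M$ whenever $\bv-\bx$ is $1$-sparse.
\end{definition}

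The choice $L=M$ gives the usual assumption of restricted strong concavity and smoothness. For least squares with unit-norm features, $L=1$, while $m$ and $M$ are the extreme $2r$-sparse eigenvalues of the Gram matrix.

For the algorithmic results we assume that all singletons are feasible, since one round of queries removes the others. We also assume $p\le r$, since every system of rank $r$ is an $r$-system. Finally we assume $\bg\ne\zero$, which is equivalent to $\opt>0$.

\subsection{Fairness Constraints as \texorpdfstring{$p$}{p}-Systems}
We use the encodings of \citet{Quinzan}. Quotas on disjoint groups of features give a matroid, so $p=1$. An upper bound on a monotone measure of procedural unfairness \citep{Grgic} gives a family that is closed under subsets. Here $p$ can be large, and no exchange property need hold. Our results matter most for constraints of this second kind.

\subsection{The Computational Model}
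The \emph{independence oracle} tells whether a set belongs to $\I$. The \emph{gradient oracle} fits the model on a set $\sS$ and returns $\nabla l(\bb^{(\sS)})$. Unlike \citet{Quinzan}, we let it also report the value $f(\sS)$ of that fit. We use the values only to pick the best candidate at the end.

A \emph{round} is a batch of queries none of which depends on the answer to another \citep{BS}. As in \citet{Quinzan}, rounds are counted separately for the two oracles.

\section{Algorithmic Overview}
Algorithm~\ref{alg} takes $p$, $r$ and a parameter $T=2^J$ with an integer $J\ge9$. It does not need to know $m$, $L$ or $M$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Reweighted matching pursuit, with parameter $T=2^J$}\label{alg}
choose $s^*$ maximizing $|g_s|$, and set $w\gets g_{s^*}^2$\;
\For{$\Delta\in\{2^iw\colon 0\le i\le\log_2r\}$, in parallel,}{
 $b_0\gets\sqrt{\Delta/r}$ and $W\gets\Delta/(pJ)$\;
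 $\A\gets[n]\times\{2^ib_0\colon0\le i\le\lceil\log_22r\rceil\}$, and $\mu\gets$ the uniform distribution on $\A$\;
 \For{$H:=\lceil4T\ln|\A|\rceil$ iterations}{
  for all $(s,b)\in\A$ and $0\le j<J$, independently draw $\mathrm{Poisson}\big(W\mu(s,b)/(2^jb^2)\big)$ tickets with feature $s$ and priority $2^jb^2$\;
  $(\sS,\tau)\gets\greedy(\text{tickets})$, and $\by\gets\nabla l(\bb^{(\sS)})$\;
  $\gain(s,b)\gets\sum_{j=0}^{J-1}2^j\,\one{|y_s|\ge2^jb}$\;
  $\cost(s,b)\gets\sum_{j=0}^{J-1}2^j\,\one{\tau_s\ge2^jb^2}$\;
  multiply each $\mu(s,b)$ by $1+\big(\gain(s,b)-2\,\cost(s,b)\big)/(4T)$, and normalize\;
 }
}
\Return the best among $\{s^*\}$ and all the sets $\sS$\;
\end{algorithm}

We call the computation for one value of $\Delta$ a \emph{run}. A run is cut off if it would exceed $32H\sqrt{r/p}$ rounds of independence queries.

\paragraph{Greedy selection from tickets.} A \emph{ticket} carries a feature and a positive priority. The sub-routine \greedy{} starts from $\sS=\emptyset$ and scans the tickets by decreasing priority, breaking ties uniformly at random. If the feature of a ticket is in $\cond(\sS)$, it \emph{accepts} the ticket and adds the feature to $\sS$. Otherwise it \emph{rejects} the ticket. For every $s\in[n]$, the \emph{price} $\tau_s$ is the priority of the accepted ticket that removes $s$ from $\cond(\sS)$. If $s$ is never removed, then $\tau_s=0$. Appendix~\ref{app:greedy} gives a parallel implementation.

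\paragraph{Learning features and scales.} A pair $(s,b)\in\A$ is a guess that $s$ belongs to the optimum and that its gradient has scale $b$. The gain is a truncated version of $|y_s|/b$, and the cost is a truncated version of $\tau_s/b^2$. Summing geometric series shows that both lie in $[0,T]$ and that
\begin{equation}\label{eq:gc}
\gain(s,b)\ge\min\{|y_s|/b,\,T\}-1,\qquad \cost(s,b)\le2\tau_s/b^2.
\end{equation}
A larger $T$ loses less to truncation, but needs more iterations.

\section{Approximation Guarantees}
Put $\bar M:=\min\{M,rL\}$.

\begin{theorem}\label{thm:approx}
Let $l$ have parameters $(m,L,M)$, and let $\I$ be a $p$-system of rank $r$. For every power of two $T\ge512$, the output $\sS^*\in\I$ of Algorithm~\ref{alg} satisfies
\[
\frac{\E[f(\sS^*)]}{\opt}\ \ge\ 2^{-27}\min\left\{\frac{Tm}{\bar M},\ \frac{m}{pL\log_2^2T}\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:approx}. The choice $T=512$ gives the ratio $\Omega(m/(\bar M+pL))$. The least power of two $T\ge\max\{512,\bar M/(pL)\}$ gives
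\[
\Omega\left(\frac m{pL\log^2(2+\bar M/(pL))}\right),
\]
and this $T$ is $O(r/p)$. If $\bar M/L$ is unknown, one can try all powers of two up to that bound. The next theorem, proved in Appendix~\ref{app:time}, bounds the cost.

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg} makes $O(T\log n\log2r)$ gradient queries in $O(T\log n)$ rounds, all at feasible sets. It uses $O(T\sqrt{r/p}\log n)$ rounds of independence queries, and the expected number of these queries is $O(Tn\sqrt r\log n\log2r)$.
\end{theorem}

We have not optimized the constant in Theorem~\ref{thm:approx}, and for small $p$ and $M/L$ the oblivious rule has the better guarantee. For completeness, Appendix~\ref{app:time} proves a parallel form of that rule.

\begin{proposition}[folklore]\label{prop:obl}
For $0<\varepsilon<1$, the ratio $(1-\varepsilon)m/(pM)$ can be attained with one gradient query and an expected $O(\varepsilon^{-2}\sqrt r\log n)$ rounds of independence queries.
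\end{proposition}

Adding this set to the candidates of Algorithm~\ref{alg} gives a ratio larger than \eqref{eq:old} for all values of the parameters. Our last theorem shows that the order of our ratio is the best possible.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ with the following property. Let $p\ge2$ and $0<2m\le L\le M$. Then there is $\delta>0$ such that, for infinitely many $n$, some $l\colon\R^n\to\R$ satisfies both of the following.
\begin{itemize}
\item The inequalities of Definition~\ref{def:param} hold for all pairs of vectors, sparse or not.
\item Every randomized algorithm that knows $l$, $p$ and $r$, and makes at most $2^{\delta n}$ independence queries, has on some $p$-system
\[
\frac{\E[f(\sS^*)]}{\opt}\ \le\ \frac{Cm}{pL\log^2(2+M/(pL))}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. It has a consequence for $\gamma$-weakly submodular functions, that is, monotone functions with
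\[
\sum_{s\in\sU}\big(f(\sS\cup\{s\})-f(\sS)\big)\ge\gamma\big(f(\sS\cup\sU)-f(\sS)\big)\quad\text{for all disjoint }\sS,\sU.
\]
By Theorem~1 of \citet{EKDN}, the function $f$ of Theorem~\ref{thm:hard} has this property with $\gamma=m/L$. Taking $L=2m$, $p=2$ and $M$ large gives the following.

\begin{corollary}
No algorithm with $2^{o(n)}$ independence queries gives a constant-factor approximation for maximizing a $\frac12$-weakly submodular function over a $2$-system.
\end{corollary}

Over a matroid, the ratio $(1+1/\gamma)^{-2}$ is attainable \citep{CFK}, although the standard greedy algorithm has no constant ratio \citep{WF}. Over $2$-systems the obstruction applies to all algorithms.

\section{Conclusion and Discussion}
Under a general $p$-system, the restricted smoothness costs a squared logarithm, and this cost cannot be avoided. Some questions remain. We do not know whether the round bounds of Theorem~\ref{thm:time} are optimal. Our hard objectives are not quadratic, so least squares may allow a smaller loss. Theorem~\ref{thm:hard} says nothing about matroids or other special $p$-systems.

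The results are theoretical, and we report no experiments. They guarantee that the selected set satisfies the given constraint. Whether that constraint captures fairness in an application is a separate matter.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2021)]{Alon} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021. arXiv:2101.09054.
\bibitem[Balkanski and Singer(2018)]{BS} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. \emph{STOC}, 2018.
\bibitem[Br\"onnimann and Goodrich(1995)]{BG} H.~Br\"onnimann and M.~T. Goodrich. Almost optimal set covers in finite VC-dimension. \emph{Discrete Comput. Geom.}, 14, 1995.
\bibitem[Cesa-Bianchi et~al.(2007)]{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.}, 66, 2007.
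\bibitem[Chen et~al.(2018)]{CFK} L.~Chen, M.~Feldman, and A.~Karbasi. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? \emph{ICML}, 2018.
\bibitem[Clarkson(1995)]{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.
\bibitem[Das and Kempe(2011)]{DK} A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{ICML}, 2011.
\bibitem[Duffield et~al.(2007)]{DLT} N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{J. ACM}, 54, 2007.
\bibitem[Elenberg et~al.(2018)]{EKDN} E.~R. Elenberg, R.~Khanna, A.~G. Dimakis, and S.~Negahban. Restricted strong convexity implies weak submodularity. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Fujii(2020)]{Fujii} K.~Fujii. Approximation guarantees of local search algorithms via localizability of set functions. \emph{ICML}, 2020.
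\bibitem[Grgi\'c-Hla\v{c}a et~al.(2018)]{Grgic} N.~Grgi\'c-Hla\v{c}a, M.~B. Zafar, K.~P. Gummadi, and A.~Weller. Beyond distributive fairness in algorithmic decision making: Feature selection for procedurally fair learning. \emph{AAAI}, 2018.
\bibitem[Jenkyns(1976)]{Jenkyns} T.~A. Jenkyns. The efficacy of the ``greedy'' algorithm. \emph{Proc. 7th Southeastern Conf. on Combinatorics, Graph Theory and Computing}, 1976.
\bibitem[Karp et~al.(1988)]{KUW} R.~M. Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{J. Comput. Syst. Sci.}, 36, 1988.
\bibitem[Koml\'os et~al.(1992)]{KPW} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete Comput. Geom.}, 7, 1992.
\bibitem[Korte and Hausmann(1978)]{KH} B.~Korte and D.~Hausmann. An analysis of the greedy heuristic for independence systems. \emph{Ann. Discrete Math.}, 2, 1978.
\bibitem[Littlestone(1988)]{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Mach. Learn.}, 2, 1988.
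\bibitem[Pisier(1975)]{Pisier} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.
\bibitem[Qian and Singer(2019)]{QS} S.~Qian and Y.~Singer. Fast parallel algorithms for statistical subset selection problems. \emph{NeurIPS}, 2019.
\bibitem[Quinzan et~al.(2022)]{Quinzan} F.~Quinzan, R.~Khanna, M.~Hershcovitch, S.~Cohen, D.~G. Waddington, T.~Friedrich, and M.~W. Mahoney. Fast feature selection with fairness constraints. arXiv:2202.13718, 2022.
\bibitem[Thiery and Ward(2022)]{TW} T.~Thiery and J.~Ward. Two-sided weak submodularity for matroid constrained optimization and regression. \emph{COLT}, 2022.
\bibitem[Vapnik and Chervonenkis(1971)]{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.
\bibitem[Ward and Feldman(2026)]{WF} J.~Ward and M.~Feldman. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008, 2026.
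\bibitem[Zhang(2002)]{Zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2, 2002.
\end{thebibliography}

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{The Greedy Sub-Routine}\label{app:greedy}
The first lemma is the classical analysis of \citet{Jenkyns} and \citet{KH}, stated for prices.

\begin{lemma}\label{lem:price}
For every $\sO\in\I$, the sum $\sum_{s\in\sO}\tau_s$ is at most $p$ times the total priority of the accepted tickets.
\end{lemma}
\begin{proof}
For $x>0$, let $\sS_x$ be the set of features accepted with priority at least $x$, and let $\sO_x:=\{s\in\sO\colon\tau_s\ge x\}$. No element of $\sO_x$ is in $\cond(\sS_x)$, so $\sS_x$ is a base of $\sS_x\cup\sO_x$. The feasible set $\sO_x$ extends to another base. Hence $|\sO_x|\le p|\sS_x|$. Integrate over $x$.
\end{proof}

We implement \greedy{} following \citet{KUW}. Tickets of equal priority form a \emph{class}, kept as a list in random order. Classes are processed one after another, in \emph{phases} of two rounds. The first round deletes from the list all tickets whose feature is not in $\cond(\sS)$. The second tests all prefixes of the list, and accepts the longest one whose features are distinct and can be added to $\sS$ together. Phases are repeated until the list is empty.

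This gives the same set as the sequential scan. One final round finds all prices, by testing every feature against the solution reached after each class.

\begin{lemma}\label{lem:kuw}
For a class of $N\ge1$ tickets, the expected number of phases is at most $1+2\sqrt N$. For every $\alpha>0$, it is also at most $1+\alpha a+(1+1/\alpha)(1+\ln N)$, where $a$ is the expected number of tickets accepted from the class.
\end{lemma}
\begin{proof}
Reveal the list one ticket at a time. Suppose that $N'$ tickets remain, and that $B$ of them have a feature outside $\cond(\sS)$. Their order is still uniform. With probability $x:=B/N'$ the next ticket is one of these $B$, and then all $B$ are deleted; call this a \emph{stop}. Otherwise the ticket is accepted. The number of phases is at most one more than the number of stops.

The expected decrease of $N'$ in one step is at least $\max\{1,B^2/N'\}\ge B/\sqrt{N'}$. So the expected decrease of $2\sqrt{N'}$ is at least $x$. Summing over the steps gives the first bound.

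For the second, $x\le\alpha+x^2/\alpha$ gives $x=x(1-x)+x^2\le\alpha(1-x)+(1+1/\alpha)x^2$. The expected sum of $1-x$ over the steps is $a$. The expected sum of $x^2$ equals the expected sum of $B/N'$ over the stops, and the latter sum never exceeds $\sum_{i\le N}1/i\le1+\ln N$.
\end{proof}

\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}
Fix an optimal set $\sO$, and define the target value
\begin{equation}\label{eq:V}
V:=2^{-25}\min\left\{\frac{Tm}{\bar M},\frac m{pLJ^2}\right\}\opt.
\end{equation}
Note that $V\le\opt/4$. Since $f\ge0$, it suffices to show that $f(\sS^*)>V$ with probability at least $1/4$. Coordinate smoothness gives $f(\{s^*\})\ge w/(2L)$. We may therefore assume
\begin{equation}\label{eq:w}
w=\max_sg_s^2\le2LV.
\end{equation}
The proof studies the finite set of gradients
\[
\Y:=\{\nabla l(\bb^{(\sS)})\colon\sS\in\I,\ f(\sS)\le V\},
\]
which contains $\bg$. Appendix~\ref{app:prelim} collects its basic properties and selects one run. Appendix~\ref{app:sample} bounds the gain under the current distribution $\mu$. Appendix~\ref{app:comp} constructs a distribution with large gain and small cost, and Appendix~\ref{app:end} compares the two.

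\subsection{Preliminary Results}\label{app:prelim}
\begin{lemma}\label{lem:Y}
Every $\by\in\Y$ satisfies
\begin{equation}\label{eq:Y}
l(\bv)-l(\zero)-\ip{\by}{\bv}\le V\qquad\text{for all $r$-sparse }\bv.
\end{equation}
Moreover, $y_s^2\le8LV$ for all $s$, and $\|(\by-\bg)_\sO\|^2\le2\bar MV$.
\end{lemma}
\begin{proof}
Let $\by=\nabla l(\bb^{(\sS)})$ with $\sS\in\I$ and $f(\sS)\le V$. By optimality, $\by$ vanishes on $\sS$. Concavity for the pair $(\bb^{(\sS)},\bv)\in\Omega_{2r}$ then gives $l(\bv)\le l(\bb^{(\sS)})+\ip{\by}{\bv}$, which implies \eqref{eq:Y}.

Apply \eqref{eq:Y} to $\bv=(\bg-\by)_\sO/M$, and use smoothness at $\zero$. This gives $\|(\by-\bg)_\sO\|^2\le2MV$. In the same way, $\bv=(g_s-y_s)\be_s/L$ gives $(y_s-g_s)^2\le2LV$. Summing over $\sO$ gives the bound $2rLV$. Combining with \eqref{eq:w} gives $y_s^2\le8LV$.
\end{proof}

Let $\bz$ be the point of least norm in the convex hull of $\{\by_\sO\colon\by\in\Y\}$. Put $D:=\|\bz\|^2$ and $\theta:=2^{-8}$.

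\begin{lemma}\label{lem:z}
We have $m\,\opt/4\le D\le rw$. Every $\by\in\Y$ satisfies
\[
\ip{\by}{\bz}\ge D\qquad\text{and}\qquad\frac{\|\by_\sO\|^2}{4T}\le\frac{\theta D}2.
\]
\end{lemma}
\begin{proof}
Since $\bg\in\Y$, we have $D\le\|\bg_\sO\|^2\le rw$. By \eqref{eq:Y}, $\ip{\by}{\bb^{(\sO)}}\ge\opt-V\ge\frac34\opt$ for all $\by\in\Y$, so the same holds for $\bz$. Strong concavity at $\bb^{(\sO)}$ gives $\|\bb^{(\sO)}\|^2\le2\opt/m$. By Cauchy--Schwarz, $D\ge\frac9{32}m\,\opt$.

The inequality $\ip{\by_\sO-\bz}{\bz}\ge0$ is the optimality condition for $\bz$. By Lemma~\ref{lem:Y}, both $\by_\sO$ and $\bz$ lie within distance $\sqrt{2\bar MV}$ of $\bg_\sO$. Hence $\|\by_\sO\|^2\le2D+16\bar MV$. By \eqref{eq:V}, $\bar MV\le2^{-23}TD$. Since $T\ge512$, we get $\|\by_\sO\|^2/(4T)\le(2^{-10}+2^{-21})D\le\theta D/2$.
\end{proof}

By Lemma~\ref{lem:z}, \eqref{eq:V} and \eqref{eq:w},
\[
rw\ \ge\ \theta^2D\ \ge\ 2^{-18}m\,\opt\ \ge\ 128\,pLJ^2V\ \ge\ w.
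\]
So one of the runs has $\theta^2D/2<\Delta\le\theta^2D$. From now on we consider only this run. It satisfies
\begin{equation}\label{eq:run}
W>64\,LJV\qquad\text{and}\qquad rb_0^2=\Delta>8LV.
\end{equation}
We ignore the cut-off until the end of the proof.

\subsection{The Gain under the Current Distribution}\label{app:sample}
Consider one iteration, and condition on the distribution $\mu$ at its start. A ticket has a \emph{type} $q=(s,b,j)$. Define the feature, priority, \emph{margin} and rate of this type by
\[
s_q:=s,\qquad\pi_q:=2^jb^2,\qquad\gamma_q:=2^jb,\qquad\lambda_q:=W\mu(s,b)/\pi_q.
\]
Let $N_q\sim\mathrm{Poisson}(\lambda_q)$ be the number of tickets of type $q$. We have $\lambda_q\gamma_q^2=2^jW\mu(s,b)$, and therefore
\begin{equation}\label{eq:sums}
\sum_q\lambda_q\pi_q=JW,\qquad\sum_q\lambda_q\gamma_q^2\le TW.
\end{equation}
The next lemma is the main step. It says that a vector in $\Y$ that is often large under $\mu$ must be nonzero on many of the drawn tickets.

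\begin{lemma}\label{lem:uniform}
Let
\[
\Xi:=\max\Big\{0,\ \max_{\by\in\Y}\sum_q\gamma_q^2\big(\lambda_q\one{|y_{s_q}|\ge\gamma_q}-2N_q\one{y_{s_q}\ne0}\big)\Big\}.
\]
Then $\E[\Xi]\le2W$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Y}, types with $\gamma_q^2>8LV$ contribute nonpositive terms, so we discard them. Let $\kappa_1>\kappa_2>\cdots$ be the distinct margins that remain. All are of the form $2^ib_0$ with $i\ge0$. Thus
\begin{equation}\label{eq:geo}
\sum_{k\ge i}\kappa_k^2\le\tfrac43\kappa_i^2\quad\text{for all $i$},\qquad\kappa_1^2\le8LV.
\end{equation}

\emph{Step 1: a second sample.} Draw an independent copy $(N'_q)$ of $(N_q)$, and call its tickets \emph{ghosts}. By Jensen's inequality, $\E[\Xi]\le\E[\Xi']$, where $\Xi'$ is defined like $\Xi$ with $N_q'$ in place of $\lambda_q$. Pool the real tickets and the ghosts, and condition on the pool. Each pooled ticket is then real or a ghost according to an independent fair coin. Let $n_k$ be the number of pooled tickets of margin $\kappa_k$.

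For a set $A$ of pooled tickets, let $X(A)$ be its number of ghosts minus twice its number of real tickets. Put $\alpha:=\ln(3/2)$. Since $(e^\alpha+e^{-2\alpha})/2<1$, every fixed $A$ satisfies $\E[e^{\alpha X(A)}]\le1$.

\emph{Step 2: codes.} A \emph{$k$-code} $c$ assigns two nonnegative integers $c^+(x),c^-(x)$ to each pooled ticket $x$ of margin at least $\kappa_k$. Let $|c|$ be the sum of all these integers. Writing $s_x$ and $\gamma_x$ for the feature and margin of $x$, define
\begin{align*}
\bv(c)&:=\sum_x\big(c^+(x)-c^-(x)\big)\frac{\gamma_x}{2L}\be_{s_x},\\
A_k(c)&:=\{x\colon\gamma_x=\kappa_k,\ |\partial_{s_x}l(\bv(c))|\ge\kappa_k/2\}.
\end{align*}
These objects do not depend on the coins. Put $\xi:=1/(27T)$ and
\[
Z_k:=\max\Big\{0,\ \sup_{k\text{-codes }c}\big(\alpha X(A_k(c))-|c|\ln(1/\xi)\big)\Big\}.
\]
Then
\[
\E[e^{Z_k}]\le1+\sum_c\xi^{|c|}=1+(1-\xi)^{-2(n_1+\dots+n_k)}\le2e^{4\xi(n_1+\dots+n_k)}.
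\]
So $\E[Z_k]\le1+4\xi(n_1+\dots+n_k)$, given the pool. By \eqref{eq:sums}, $\E[\sum_k\kappa_k^2n_k]\le2TW$. Removing the conditioning and using \eqref{eq:geo}, we obtain
\begin{equation}\label{eq:Z}
\E\Big[\sum_k\kappa_k^2Z_k\Big]\le\tfrac{32}3\,(LV+\xi TW).
\end{equation}

\emph{Step 3: every gradient has short codes.} Fix $\by\in\Y$. Start from $\bv=\zero$ and perform stages $k=1,2,\dots$. In stage $k$, as long as some pooled ticket of margin $\kappa_k$ has a feature $s$ with $|\partial_sl(\bv)-y_s|\ge\kappa_k/2$, make the step
\[
\bv\gets\bv+\operatorname{sign}(\partial_sl(\bv)-y_s)\frac{\kappa_k}{2L}\be_s.
\]
The potential $l(\bv)-l(\zero)-\ip{\by}{\bv}$ starts at $0$. During the first $r$ steps $\bv$ is $r$-sparse. By coordinate smoothness, each of these steps raises the potential by at least $\kappa_k^2/(4L)-\kappa_k^2/(8L)=\kappa_k^2/(8L)$. After $r$ steps the potential would be at least $rb_0^2/(8L)>V$ by \eqref{eq:run}, contradicting \eqref{eq:Y}. So there are fewer than $r$ steps in total. If stage $k$ has $d_k$ steps, then \eqref{eq:Y} gives
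\begin{equation}\label{eq:steps}
\sum_k\kappa_k^2d_k\le8LV.
\end{equation}
After stage $k$ we have $\bv=\bv(c_k)$ for a $k$-code $c_k$ with $|c_k|=d_1+\dots+d_k$. By the stopping rule, $A_k(c_k)$ contains every ticket of margin $\kappa_k$ with $|y_s|\ge\kappa_k$, and it contains no ticket with $y_s=0$. Hence the sum that belongs to $\by$ in $\Xi'$ is at most
\begin{align*}
\sum_k\kappa_k^2X(A_k(c_k))&\le\frac1\alpha\sum_k\kappa_k^2\big(Z_k+(d_1+\dots+d_k)\ln(1/\xi)\big)&&\text{(definition of $Z_k$)}\\
&\le\frac1\alpha\Big(\sum_k\kappa_k^2Z_k+\tfrac{32}3LV\ln(1/\xi)\Big).&&\text{(by \eqref{eq:geo} and \eqref{eq:steps})}
\end{align*}
The last expression is nonnegative and does not depend on $\by$, so it bounds $\Xi'$. By \eqref{eq:Z} and $32/(3\alpha)<27$,
\[
\E[\Xi]\le27LV\ln(27eT)+W\le54\,LVJ+W\le2W.
\]
Here we used $\ln(27eT)\le2J$ for $J\ge9$, and then \eqref{eq:run}.
\end{proof}

Say that an iteration \emph{fails} if its set satisfies $f(\sS)\le V$. In that case $\by\in\Y$. Define $\gain'$ to equal $\gain$ if the iteration fails, and to be zero otherwise.

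\begin{lemma}\label{lem:current}
$\E[\ip{\mu}{\gain'-2\,\cost}]\le2$.
\end{lemma}
\begin{proof}
Let $R_q$ be the number of rejected tickets of type $q$. If $y_s\ne0$, then $s\notin\sS$, so all tickets with feature $s$ were rejected. Also $W\ip\mu\gain=\sum_q\lambda_q\gamma_q^2\one{|y_{s_q}|\ge\gamma_q}$. Hence, whether or not the iteration fails,
\[
W\ip{\mu}{\gain'}\le\Xi+2\sum_q\gamma_q^2R_q.
\]
A Poisson variable $N$ of mean $\lambda$ satisfies $\E[Nh(N)]=\lambda\E[h(N+1)]$. So $\E[R_q]$ is $\lambda_q$ times the probability that one extra ticket of type $q$, added to the sample, is rejected. The extra ticket does not affect the scan before its turn. If it is rejected, then in the scan without it, $s_q$ leaves $\cond(\sS)$ at priority at least $\pi_q$. Thus $\E[R_q]\le\lambda_q\,\mathbb P(\tau_{s_q}\ge\pi_q)$, which gives
\[
\E\Big[\sum_q\gamma_q^2R_q\Big]\le W\,\E[\ip\mu\cost].
\]
Lemma~\ref{lem:uniform} completes the proof.
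\end{proof}

\subsection{A Distribution on the Optimal Set}\label{app:comp}
For $s\in\sO$, let $\hat b_s$ be the least number $2^ib_0$, with an integer $i\ge0$, that is at least $\theta|z_s|$. Since $\theta|z_s|\le\theta\sqrt D<\sqrt{2r}\,b_0$, the pair $(s,\hat b_s)$ lies in $\A$. Put $Q:=\sum_{s\in\sO}\hat b_s^2$. From $\theta|z_s|\le\hat b_s\le\max\{b_0,2\theta|z_s|\}$ we get
\[
\Delta\le\theta^2D\le Q\le\Delta+4\theta^2D\le5\theta^2D.
\]
Let $\mu^*$ be the distribution on $\A$ that gives mass $\hat b_s^2/Q$ to $(s,\hat b_s)$ for each $s\in\sO$. It does not depend on the random choices of the algorithm.

\begin{lemma}\label{lem:comp}
In every iteration that fails, $\ip{\mu^*}{\gain}\ge24$. In every iteration, conditionally on $\mu$, we have $\E[\ip{\mu^*}{\cost}]\le2$.
\end{lemma}
\begin{proof}
For $x\ge0$ we have $\min\{x,T\}\ge x-x^2/(4T)$. If the iteration fails, then
\begin{align*}
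\ip{\mu^*}{\gain}&\ge\frac1Q\Big(\sum_{s\in\sO}\hat b_s|y_s|-\frac{\|\by_\sO\|^2}{4T}\Big)-1&&\text{(by \eqref{eq:gc})}\\
&\ge\frac1Q\Big(\theta D-\frac{\theta D}2\Big)-1&&\text{($\hat b_s\ge\theta|z_s|$ and Lemma~\ref{lem:z})}\\
&\ge\frac1{10\theta}-1\ge24.
\end{align*}
By \eqref{eq:gc}, $\ip{\mu^*}{\cost}\le(2/Q)\sum_{s\in\sO}\tau_s$. By Lemma~\ref{lem:price} and \eqref{eq:sums}, the expectation of this is at most $2pJW/Q=2\Delta/Q\le2$.
\end{proof}

\subsection{Completing the Proof}\label{app:end}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Consider a modified run that updates $\mu$ with $\gain'$ in place of $\gain$. The two runs agree until an iteration does not fail. So the probability that all iterations fail is the same for both.

Put $\eta:=1/(4T)$ and $u:=\gain'-2\,\cost$. Then $\eta u\ge-1/2$ and $\eta u^2\le\gain'/4+\cost$, entry by entry. We use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. In one iteration, the relative entropy $\mathrm{KL}(\mu^*\|\mu)$ decreases by
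\[
\ip{\mu^*}{\ln(1+\eta u)}-\ln(1+\eta\ip\mu u)\ \ge\ \eta\Big(\tfrac34\ip{\mu^*}{\gain'}-3\ip{\mu^*}{\cost}-\ip\mu u\Big).
\]
Let $P_t$ be the probability that iteration $t$ of the modified run fails. By Lemmas~\ref{lem:current} and~\ref{lem:comp}, the expected decrease in that iteration is at least $\eta(18P_t-8)$. The relative entropy is nonnegative, and it starts at no more than $\ln|\A|$. Hence
\[
\sum_{t=1}^H(18P_t-8)\le4T\ln|\A|\le H.
\]
So some $P_t$ is at most $1/2$, and all iterations fail with probability at most $1/2$.

By Lemma~\ref{lem:iter} below and Markov's inequality, the run is cut off with probability at most $1/4$. Thus it finds a set of value greater than $V$ with probability at least $1/4$.
\end{proof}

\section{Proofs of Theorem \ref{thm:time} and Proposition \ref{prop:obl}}\label{app:time}
\begin{lemma}\label{lem:iter}
For any $\Delta$ and $\mu$, one iteration uses in expectation at most $8\sqrt{r/p}$ rounds of independence queries, and $O(n\sqrt r)$ such queries.
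\end{lemma}
\begin{proof}
Every priority has the form $2^hb_0^2$ with an integer $h\ge0$. Each pair $(s,b)$ has at most one type with this priority. So the size $N_h$ of the class is a Poisson variable with mean
\[
\nu_h\le\frac W{2^hb_0^2}=\frac{2^{-h}r}{pJ}.
\]
By Lemma~\ref{lem:kuw}, the class takes at most $6\,\E[\sqrt{N_h}]\le6\sqrt{\nu_h}$ rounds in expectation. Since $J\ge9$, these bounds sum to less than $7\sqrt{r/p}$. The prices take one more round.

A phase makes at most $2N_h$ queries, and the prices need $n$ queries for each nonempty class. We have $\E[N_h^{3/2}]\le(\E[N_h]\E[N_h^2])^{1/2}\le\nu_h+\nu_h^{3/2}$ and $\mathbb P(N_h\ge1)\le\sqrt{\nu_h}$. Summing over $h$ gives $O(r^{3/2}+n\sqrt r)=O(n\sqrt r)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
There are $O(\log2r)$ parallel runs. Each has $H=O(T\log n)$ iterations, with one gradient query per iteration. The cut-off bounds the rounds of independence queries, and Lemma~\ref{lem:iter} bounds their number.
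\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obl}]
Definition~\ref{def:param} at $\bx=\zero$ gives $\|\bg_\sS\|^2/(2M)\le f(\sS)\le\|\bg_\sS\|^2/(2m)$ for $\sS\in\I$. Create one ticket for each feature with $g_s^2\ge\varepsilon w/(2r)$. Its priority is $g_s^2$ rounded down to a number $w(1-\varepsilon/2)^i$. Run \greedy{}. The price of such a feature is at least its priority.

Let $\sU\in\I$ maximize $\|\bg_\sU\|^2$, so that $\|\bg_\sU\|^2\ge\max\{w,2m\,\opt\}$. Discarding small entries and rounding each keep at least a fraction $1-\varepsilon/2$ of this weight. By Lemma~\ref{lem:price}, the output $\sS$ has $p\|\bg_\sS\|^2\ge(1-\varepsilon)\|\bg_\sU\|^2$. This proves the ratio.

The number of classes is at most $k=O(\varepsilon^{-1}\log(2r/\varepsilon))$, and at most $r$ tickets are accepted. Apply the second bound of Lemma~\ref{lem:kuw} with $\alpha=\sqrt{k(\log n)/r}$. The expected number of rounds is $O(\sqrt{rk\log n}+k\log n)=O(\varepsilon^{-2}\sqrt r\log n)$.
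\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
We may assume that $p$ is an integer, since replacing $p$ by $\lfloor p\rfloor$ changes the bound by a constant factor. Put
\[
K:=\left\lfloor\frac1{15}\log_2\frac M{pL}\right\rfloor,
\]
and let $K_0$ be a large absolute constant. After some preliminary results, we treat the case $K<K_0$ in Appendix~\ref{app:small} and the case $K\ge K_0$ in Appendix~\ref{app:large}.

\subsection{Preliminary Results}
Both cases use a standard hiding argument. An infeasible output counts as having value zero.

\begin{lemma}\label{lem:hide}
Fix $l$ and a family $\I_\emptyset$. Let $\sO$ be a random set, and let $\I_\sO\supseteq\I_\emptyset$ be a $p$-system of rank $r$ that contains $\sO$. Suppose that $f(\sS)\le\alpha f(\sO)$ for all $\sS\in\I_\emptyset$ and all $\sO$. Suppose also that each fixed set lies in $\I_\sO\setminus\I_\emptyset$ with probability at most $\zeta$. Then an algorithm with at most $N$ independence queries has ratio at most $\alpha+(N+1)\zeta$ on some $\I_\sO$.
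\end{lemma}
\begin{proof}
Fix the random bits of the algorithm, and answer its queries according to $\I_\emptyset$. With probability at least $1-(N+1)\zeta$, neither the queries nor the output lie in $\I_\sO\setminus\I_\emptyset$. Then the execution on $\I_\sO$ is the same, and its output is infeasible or in $\I_\emptyset$. Average over the random bits and $\sO$.
\end{proof}

For a finite convex function $\Phi$ and $\Lambda>0$, the Moreau envelope is
\[
\Phi^{[\Lambda]}(\bx):=\min_{\bu}\ \Phi(\bx-\bu)+\tfrac\Lambda2\|\bu\|^2.
\]
It is convex, it is at most $\Phi$, and its gradient is $\Lambda$-Lipschitz. We use two further properties.
\begin{itemize}
\item[(E1)] If $\Phi\ge\ip{\by}{\cdot}$, then $\Phi^{[\Lambda]}\ge\ip{\by}{\cdot}-\|\by\|^2/(2\Lambda)$. This follows by minimizing over $\bu$.
\item[(E2)] If $t\mapsto\Phi(\bx+t\be_s)-at^2$ is concave for all $\bx$, then the same holds for $\Phi^{[\Lambda]}$. This is because an infimum of concave functions is concave.
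\end{itemize}

Next we smooth along coordinates. Let $\mathcal G$ be a family of subsets of $[\rho]$. Its \emph{Littlestone dimension} equals the least worst-case number of mistakes of a deterministic learner that predicts membership in an unknown $G\in\mathcal G$, one point at a time, and is told the answer after each prediction \citep{Littlestone}.

A \emph{walk} is a random vector $\bw=\sum_{t=1}^\sigma\epsilon_t\be_{i_t}$ of bounded length $\sigma$. The $\epsilon_t$ are independent uniform signs. Both the decision to make step $t$ and the index $i_t$ are functions of $\epsilon_1,\dots,\epsilon_{t-1}$. We use the following bound on sequential Rademacher complexity.

\begin{theorem}[\citealp{Alon}]\label{thm:alon}
There is an absolute constant $C_0>0$ such that the following holds. If $\mathcal G$ has Littlestone dimension at most $d$, with $d\ge1$, then every walk of length exactly $N$ satisfies $\E[\max_{G\in\mathcal G}\bw(G)]\le C_0\sqrt{dN}$.
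\end{theorem}

\begin{lemma}\label{lem:smooth}
Let $\mathcal G$ have Littlestone dimension at most $d$, with $d\ge1$. Let $a,\Lambda>0$, and put $\varphi(\bx):=a\max_{G\in\mathcal G}\bx(G)$. There is a convex function $\Phi$ on $\R^\rho$, twice differentiable along coordinate lines, with
\[
0\le\Phi-\varphi\le4C_0^2a^2d/\Lambda,\qquad|\partial_i\Phi|\le a,\qquad\partial_i^2\Phi\le\Lambda\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Continuing a walk cannot decrease $\E[\varphi(\bw)]$, by convexity. So Theorem~\ref{thm:alon} also holds for walks of length at most $N$. Cut an arbitrary walk into blocks of $N$ steps. At most $1+\sigma/N$ blocks are started. Apply the bound to each block, conditionally on the past. Since $\varphi$ is subadditive,
\[
\E[\varphi(\bw)]\le aC_0\sqrt{dN}\,(1+\E[\sigma]/N).
\]
Put $\eta:=2aC_0\sqrt{d/N}/\Lambda$ and $A:=2C_0^2a^2d/\Lambda$. Choose $N$ so large that $a\eta\rho\le A$. The last inequality becomes $\E[\varphi(\eta\bw)-\Lambda\eta^2\sigma/2]\le A$. Define
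\[
\Phi_0(\bx):=\sup_{\text{walks}}\ \E\big[\varphi(\bx+\eta\bw)-\Lambda\eta^2\sigma/2\big].
\]
This function is convex, and $\varphi\le\Phi_0\le\varphi+A$. Considering the walks whose first step is in coordinate $i$, we get
\begin{equation}\label{eq:diff}
\Phi_0(\bx+\eta\be_i)+\Phi_0(\bx-\eta\be_i)-2\Phi_0(\bx)\le\Lambda\eta^2.
\end{equation}
Let $\Phi(\bx):=\E[\Phi_0(\bx+\eta\bu)]$, where $\bu$ has independent entries with density $\max\{0,1-|t|\}$. Then $\Phi$ is convex, and $\varphi\le\Phi\le\varphi+A+a\eta\rho\le\varphi+2A$. For this kernel, $\partial_i^2\Phi$ is $\eta^{-2}$ times an average of the second differences \eqref{eq:diff}. So $\partial_i^2\Phi\le\Lambda$.

Finally, along a coordinate line $\Phi$ is convex and stays within a constant of the $a$-Lipschitz function $\varphi$. This forces $|\partial_i\Phi|\le a$.
\end{proof}

The last ingredient is a hypergraph that is easy to learn but has no small hitting set.

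\begin{lemma}\label{lem:hyper}
Let $K\ge K_0$ and $v\ge2^K$. There is a hypergraph on $v$ vertices with at most $v^3$ edges, each of size $K$, such that any seven vertices lie in at most one edge, and every set of at most $v/2$ vertices is disjoint from some edge.
\end{lemma}
\begin{proof}
Choose $v^3$ independent uniform $K$-sets. Two of them share seven vertices with probability at most $K^7(K/v)^7$. So the first property fails with probability at most $K^{14}/v$. A random $K$-set avoids a given set of at most $v/2$ vertices with probability at least $4^{-K}\ge v^{-2}$. So the second property fails with probability at most $2^ve^{-v}$. For large $K_0$ these bounds sum to less than $1$.
\end{proof}

\subsection{If \texorpdfstring{$M/(pL)$}{M/(pL)} Is Small}\label{app:small}
Suppose that $K<K_0$. Then it suffices to prove the bound $O(m/(pL))$. Let $t$ be a large integer, and put $r:=pt$ and $n:=2r$. Let $\sO$ be a uniformly random $r$-subset of $[n]$. Let $\I_\emptyset$ consist of the sets of size at most $t$, and put $\I_\sO:=\I_\emptyset\cup2^\sO$. Every base of a set $\sU$ has size between $\min\{|\sU|,t\}$ and $\min\{|\sU|,pt\}$. So $\I_\sO$ is a $p$-system. A fixed set lies in $\I_\sO\setminus\I_\emptyset$ with probability at most $2^{-t}$.

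Let $\varphi(\bb):=\max_{|\sU|\le t}\bb(\sU)$ and $\Psi:=\varphi^{[L/2]}$. By (E1), $\varphi-t/L\le\Psi\le\varphi$. Also $\Psi(\zero)=0$, because $\varphi\ge0$. The function
\[
l(\bb):=\bb([n])-\Psi(\bb)-\tfrac m2\|\bb\|^2
\]
is $m$-strongly concave, and it is smooth with constant $L/2+m\le L$. Every $\sS\in\I_\emptyset$ has $f(\sS)\le t/L$. Vectors that are constant on $\sO$ give
\[
f(\sO)\ge\max_{x\ge0}\big(x(r-t)-mrx^2/2\big)\ge\frac r{8m}.
\]
Lemma~\ref{lem:hide} applies with $\alpha=8m/(pL)$ and $\zeta=2^{-n/(2p)}$. This proves the theorem in this case.

\subsection{If \texorpdfstring{$M/(pL)$}{M/(pL)} Is Large}\label{app:large}
Suppose that $K\ge K_0$. We prove the bound $O(m/(pLK^2))$. Let $\rho$ be a large multiple of $(p-1)16^K$. There are $r:=2K\rho$ \emph{points}, divided into $2K$ \emph{regions} of $\rho$ points each. We identify each region with $[\rho]$. For each \emph{level} $k\in[K]$, define the integers
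\[
v_k:=2^{K+k},\qquad d_k:=\frac{2\rho}{(p-1)v_k^2},\qquad t_k:=\frac{d_kv_k}2,\qquad u_k:=\frac{K\rho}{2v_k}=\frac{(p-1)Kt_k}2.
\]
Over each point lie $B:=8v_K^6$ features, so $n=Br$.

\paragraph{The families of sets.} For level $k$, split $[\rho]$ into $2d_k$ \emph{blocks}. Split each block into $v_k$ \emph{clusters} of $(p-1)v_k/4$ points. On the clusters of each block, place the hypergraph of Lemma~\ref{lem:hyper}. A member of $\mathcal F_k$ is obtained by choosing $d_k$ blocks and one edge in each, and taking all points in the clusters of these edges. Let
\[
\mathcal G_k:=\{F\setminus Z\colon F\in\mathcal F_k,\ |Z|\le d_k\}.
\]

\begin{lemma}\label{lem:fam}
\begin{itemize}
\item[(a)] Every member of $\mathcal F_k$ has $u_k\ge2d_k$ points, and $|\mathcal F_k|\le(B/2)^{d_k}$.
\item[(b)] Every set of at most $t_k$ points of $[\rho]$ is disjoint from some member of $\mathcal F_k$.
\item[(c)] The Littlestone dimension of $\mathcal G_k$ is at most $8d_k$.
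\end{itemize}
\end{lemma}
\begin{proof}
(a) A member has $d_kK(p-1)v_k/4=u_k$ points. The number of members is at most $(v_k^3+1)^{2d_k}\le(4v_k^6)^{d_k}$.

(b) At least $d_k$ blocks contain at most $v_k/2$ of the given points. Each such block has an edge that avoids their clusters.

(c) Let the target be $F\setminus Z$. The learner repeats the known answer on a point that it has seen. Call a cluster \emph{marked} once it contains a known member of the target. Seven marked clusters in a block identify the edge chosen there. On a new point, the learner predicts membership exactly if its cluster is marked or belongs to an identified edge.

A wrong prediction of membership reveals a new point of $Z$, so it occurs at most $d_k$ times. Any other mistake marks a new cluster in one of the $d_k$ chosen blocks, at a time when that block has fewer than seven marked clusters. This occurs at most $7d_k$ times.
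\end{proof}

\paragraph{The constraint.} Let $\sO$ contain one feature over each point, chosen independently and uniformly. For a set $F$ of points, let $\sS[F]$ be the set of features of $\sS$ that lie over $F$. A \emph{configuration} consists of an injection $\iota\colon[K]\to[2K]$ and, for each $k$, a set $F_k\in\mathcal F_k$ placed in region $\iota(k)$.

A set $\sS$ belongs to $\I_\sO$ if it has at most one feature over each point, and some configuration satisfies
\begin{equation}\label{eq:witness}
|\sS[F_k]|\le d_k\quad\text{or}\quad\sS[F_k]\subseteq\sO\qquad\text{for every }k\in[K].
\end{equation}
Define $\I_\emptyset$ in the same way, with $\emptyset$ in place of $\sO$. Both families are closed under subsets. Moreover $\I_\emptyset\subseteq\I_\sO$ and $\sO\in\I_\sO$, so $\I_\sO$ has rank $r$.

\begin{lemma}\label{lem:system}
The family $\I_\sO$ is a $p$-system. Each fixed set lies in $\I_\sO\setminus\I_\emptyset$ with probability at most $2K^22^{-d_K}$.
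\end{lemma}
\begin{proof}
Let $\sS\in\I_\sO$, and fix a configuration that satisfies \eqref{eq:witness}. Call level $k$ \emph{tight} if $Kt_k\le|\sS|$. A tight level has $u_k\le(p-1)|\sS|/2$, and $u_k$ halves from one level to the next. So the sets $F_k$ of the tight levels have at most $(p-1)|\sS|$ points in total. Let $P$ consist of these points and the points below $\sS$. Then $|P|\le p|\sS|$.

We claim that $\sS':=\sS\cup\{s\}$ is feasible for every feature $s$ over a point outside $P$. Keep the regions and sets of the tight levels. They still satisfy \eqref{eq:witness}. At least $K$ of the $2K$ regions carry at most $|\sS'|/K$ features of $\sS'$. So we can assign the other levels to distinct regions of this kind that no tight level uses. Each of these levels has $|\sS'|/K\le t_k$. By Lemma~\ref{lem:fam}(b), its new region has a set $F_k\in\mathcal F_k$ with $\sS'[F_k]=\emptyset$. This proves the claim.

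Hence, if $\sS$ is a base of $\sU$, all of $\sU$ lies over $P$. Every feasible subset of $\sU$ then has at most $|P|\le p|\sS|$ features. So $\I_\sO$ is a $p$-system.

Now fix a set $\sS$ with at most one feature over each point. If $\sS\in\I_\sO\setminus\I_\emptyset$, then some level $k$, region and $F\in\mathcal F_k$ satisfy $|\sS[F]|>d_k$ and $\sS[F]\subseteq\sO$. For each choice this has probability at most $B^{-d_k}$. By Lemma~\ref{lem:fam}(a), the union bound is at most $2K\sum_k2^{-d_k}\le2K^22^{-d_K}$.
\end{proof}

\paragraph{The objective.} Choose an injection $\iota$ and sets $G_k\in\mathcal G_k$ placed in the regions $\iota(k)$. They define a vector in $\R^n$ that equals $v_k$ on the features over $G_k$, for each $k$, and is zero elsewhere. Let $\mathcal W$ be the set of all these vectors.

\begin{lemma}\label{lem:obj}
There is an absolute constant $C_1$ such that, for large $\rho$, some function $l$ satisfies the inequalities of Definition~\ref{def:param} on all of $\R^n$, and
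\[
\Big|\,l(\bb)-l(\zero)-\Big(\min_{\by\in\mathcal W}\ip{\by}{\bb}-\frac m2\|\bb\|^2\Big)\Big|\le\frac{C_1K\rho}{pL}\qquad\text{for all }\bb.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:smooth} to $\mathcal G_k$ with $a=v_k$ and $\Lambda=L/4$, and call the result $\Phi_k$. By Lemma~\ref{lem:fam}(c), its error is $O(v_k^2d_k/L)=O(\rho/(pL))$. For a region $i$, let $\bx^i(\bb)\in\R^\rho$ record, for each point of the region, the sum of the entries of $\bb$ over that point. With $\chi:=4v_K^2/L$, define the convex function
\[
\Phi(\bb):=\chi\ln\sum_\iota\exp\Big(\frac1\chi\sum_{k=1}^K\Phi_k\big(\bx^{\iota(k)}(\bb)\big)\Big),
\]
where $\iota$ ranges over the injections $[K]\to[2K]$.

Each inner sum depends on a given coordinate $\beta_s$ through at most one $\Phi_k$, because $\iota$ is injective. Its first derivative in $\beta_s$ is thus at most $v_K$ in absolute value, and its second derivative is at most $L/4$. The derivative $\partial_s^2\Phi$ is a weighted mean of these second derivatives, plus $1/\chi$ times the weighted variance of the first derivatives. Hence
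\[
\partial_s^2\Phi\le L/4+v_K^2/\chi=L/2.
\]
Put $\varphi(\bb):=\max_{\by\in\mathcal W}\ip{\by}{\bb}$. Then
\[
0\le\Phi-\varphi\le O\Big(\frac{K\rho}{pL}\Big)+\chi K\ln(2K).
\]
The last term does not depend on $\rho$, so it is at most $K\rho/(pL)$ for large $\rho$.

Let $\Psi:=\Phi^{[M/2]}$. We have $Bv_K=2^{14K+3}\le M/(pL)$. So every $\by\in\mathcal W$ satisfies
\[
\frac{\|\by\|^2}M\le\frac BM\sum_kv_k^2u_k\le\frac{Bv_KK\rho}M\le\frac{K\rho}{pL}.
\]
By (E1), $|\Psi-\varphi|=O(K\rho/(pL))$. Define $l(\bb):=-\Psi(-\bb)-\frac m2\|\bb\|^2$. The claimed estimate follows, since $-\varphi(-\bb)=\min_{\by\in\mathcal W}\ip{\by}{\bb}$ and $\varphi(\zero)=0$. The function $l$ is $m$-strongly concave, and it is smooth with constant $M/2+m\le M$. By (E2), its coordinate smoothness is at most $L/2+m\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} for $K\ge K_0$]
Take $l$ from Lemma~\ref{lem:obj}. It does not depend on $\sO$.

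Let $\sS\in\I_\emptyset$, and take a configuration with $|\sS[F_k]|\le d_k$ for all $k$. Removing from $F_k$ the points below $\sS$ leaves a member of $\mathcal G_k$. So some $\by\in\mathcal W$ vanishes on $\sS$. By Lemma~\ref{lem:obj},
\[
f(\sS)\le\frac{C_1K\rho}{pL}.
\]
On the other hand, $\sO$ has a feature over every point. So every $\by\in\mathcal W$ satisfies
\[
\by(\sO)\ge\sum_kv_k(u_k-d_k)\ge\frac12\sum_kv_ku_k=\frac{K^2\rho}4.
\]
Use vectors that are constant on $\sO$, and recall that $|\sO|=2K\rho$. For large $K_0$ we get
\[
f(\sO)\ge\max_{x\ge0}\Big(\frac{K^2\rho}4x-mK\rho x^2\Big)-\frac{C_1K\rho}{pL}=\frac{K^3\rho}{64m}-\frac{C_1K\rho}{pL}\ge\frac{K^3\rho}{128m}.
\]
By Lemma~\ref{lem:system}, we may apply Lemma~\ref{lem:hide} with
\[
\alpha=\frac{128\,C_1m}{pLK^2}\qquad\text{and}\qquad\zeta=2K^22^{-d_K}.
\]
The ratio $d_K/n$ is positive and does not depend on $\rho$. Put $\delta:=d_K/(2n)$. For large $\rho$ we have $(2^{\delta n}+1)\zeta\le\alpha$, so the approximation ratio is at most $2\alpha$. Since $K=\Theta(\log(2+M/(pL)))$, the theorem follows.
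\end{proof}

\end{document}
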